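\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Decomposable Submodular Function Minimization:\\ The Oracle Complexity of Level-1 Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many calls to subroutines for the summands are needed to minimize a sum of $r$ submodular functions on $n$ elements. For polynomially bounded integer instances with restricted strong convexity parameter $\ell$, the answer is $\Theta(r\ell^{-1/2}\log n)$ when $r\ell^{-3/2}\le n^{1-\delta}$ for a constant $\delta>0$. In this range, accelerated coordinate descent is optimal among all randomized algorithms, up to a constant factor. For unrestricted instances, the answer is $\widetilde\Theta(nr)$. Both lower bounds hold for every subroutine that makes polynomially many value queries to a single summand. For integer values at most $n$ and no assumption on $\ell$, we show that $\widetilde\Omega(r^{2/3}n^{1/3})$ calls are needed, and that deterministic algorithms need $\widetilde\Omega(\sqrt{nr})$ projections.
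\end{abstract}

\section{Introduction}

The submodular functions minimized in computer vision and machine learning are often sums of terms that are easy to handle one at a time. The fastest methods for these problems treat each term as a black box and coordinate the answers. This paper asks how many such calls are unavoidable.

Let $V$ be a set of $n$ elements. A function $g:2^V\to\R$ is \emph{submodular} if $g(S\cup\{v\})-g(S)$ is non-increasing in $S\subseteq V\setminus\{v\}$ for every $v$. We always take $g(\emptyset)=0$. Given submodular functions $f_1,\dots,f_r$, the \emph{decomposable submodular function minimization} problem is
\begin{equation}
\min_{S\subseteq V} f(S),\qquad\text{where } f=f_1+\dots+f_r. \tag{DSFM}
\end{equation}
The base polytope $B(g)$ consists of the vectors $x\in\R^V$ with $x(V)=g(V)$ and $x(S)\le g(S)$ for all $S$. The usual access to a summand is the \emph{quadratic minimization oracle} $\mathcal O_i(w)$, which returns the point $y\in B(f_i)$ minimizing $\|y+w\|_2$. In the terminology of Ene, Nguyen and V\'egh \cite{ENV17}, a subroutine for one summand is a \emph{level-0} algorithm, and the method that calls these subroutines is a \emph{level-1} algorithm.

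Write $\mathcal P:=\prod_i B(f_i)$ and $Ay:=\sum_i y_i$, so that $A\mathcal P=B(f)$. The continuous level-1 algorithms solve
\begin{equation}\label{prox}
\min\Big\{\tfrac12\|Ay\|_2^2 \colon y\in\mathcal P\Big\}. \tag{Prox-DSFM}
\end{equation}
The optimal set is $\mathcal E=\{y\in\mathcal P\colon Ay=s^*\}$, where $s^*$ is the minimum norm point of $B(f)$. The negative coordinates of $s^*$ form a minimizer of $f$ \cite{Fuj80}. Convergence is governed by the \emph{restricted strong convexity parameter} $\ell_*$, the largest $\ell$ such that
\[
\|Ay-s^*\|_2^2\ \ge\ \ell\cdot\dist(y,\mathcal E)^2\qquad\text{for all } y\in\mathcal P .
\]

\subsection{Prior work}

Discrete level-1 algorithms are based on submodular flows \cite{Kol12}, and continuous ones on first-order methods \cite{SK10,JBS13,NJJ14,EN15}. The accelerated coordinate descent method (ACDM) of \cite{EN15} reduces the error by a constant factor every $O(r/\sqrt{\ell_*})$ calls. Ene, Nguyen and V\'egh \cite{ENV17} proved that $\ell_*=\Omega(1/n^2)$, which makes this $O(nr)$. Later work obtained better bounds for summands with small supports \cite{LM18,AKMSV21,DJLPY22}.

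Much less is known about lower bounds. The examples in \cite{NJJ14} show that the analysis of alternating projections is tight, but they do not constrain other algorithms. The lower bounds in \cite{CLSW17,DJLPY22} concern subgradient oracles. They apply already to one summand, whereas one call to $\mathcal O_1$ minimizes a single summand.

For sums of general convex functions, Woodworth and Srebro \cite{WS16} proved tight bounds for proximal oracles. They split a chain of dependencies into odd and even links, as in \cite{AS15}, and give independent chains to different pairs of summands. We use both ideas. They hide their chains by a random rotation, which does not preserve submodularity.

The work closest to ours concerns parallel algorithms with a value oracle. Building on \cite{BS20}, Chakrabarty, Chen and Khanna \cite{CCK21} showed that submodular minimization and matroid intersection need $\Omega((n/\log n)^{1/3})$ rounds of polynomially many non-adaptive queries. They use two nested matroids, defined by the odd and the even members of a hidden chain of sets. Chakrabarty, Graur, Jiang and Sidford \cite{CGJS22} obtained $\Omega(n/\log n)$ rounds for exponentially large values, by hiding each layer of an instance behind the minimizer of the previous layer.

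\subsection{Our contributions}

We prove lower bounds for all level-1 algorithms, with no restriction on their computation or on the form of their iterates. To our knowledge, no bound beyond the trivial $\Omega(r)$ had been stated in this model.

Our main result is that ACDM is optimal in terms of the parameter in its analysis. On instances with integer values at most $n$ and $\ell_*\ge\ell$, the randomized complexity of finding a minimizer is
\[
\Theta\big(r\,\ell^{-1/2}\log n\big)
\]
calls, provided that $\ell$ is below an absolute constant and $r\ell^{-3/2}\le n^{1-\delta}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). A better level-0 oracle cannot improve this, because the lower bound allows each call to run any adaptive algorithm with polynomially many value queries to one summand. With no assumption on $\ell_*$, the same theorem gives $\widetilde\Omega(r^{2/3}n^{1/3})$ calls. Thus, even for $r=2$, there is no black-box reduction from the sum to its summands with $n^{o(1)}$ calls.

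We then let the function values grow. For $\widetilde O(L)$-bit values with $L\le n$, we prove a lower bound of $\widetilde\Omega(rL+(rL)^{2/3}n^{1/3})$ calls (Theorem~\ref{thm:values}). This shows that the best call count that is independent of the values, as the counts of the flow-based algorithms are, is $\widetilde\Theta(nr)$. Finally, for deterministic algorithms using the oracles $\mathcal O_i$, we strengthen the bound for values at most $n$ to $\Omega(\sqrt{nr/\log n})$ (Theorem~\ref{thm:det}).

Our instances are two-sided variants of the nested matroids of \cite{CCK21}, and the exponent $1/3$ has the same origin as theirs. We show that the chain stays hidden under adaptive access to either matroid alone. We also let its parts grow geometrically, which lengthens the chain by a logarithmic factor without worsening the bound on $\ell_*$. Theorem~\ref{thm:values} adds the layering idea of \cite{CGJS22}, and Theorem~\ref{thm:det} uses an adversary based on discrepancy theory.

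\medskip\noindent{\bf Paper outline.} Section~\ref{sec:model} defines the model and recalls the upper bounds. Section~\ref{sec:inst} constructs the instances. Sections~\ref{sec:cond}, \ref{sec:values} and~\ref{sec:det} prove the three lower bounds.

\section{Level-1 algorithms and level-0 calls}\label{sec:model}

\begin{definition}
A \emph{$(T,Q)$-algorithm} is a randomized algorithm that accesses the instance through at most $Q$ adaptive value queries $f_i(S)$. Its sequence of queries must split into at most $T$ consecutive blocks, the \emph{calls}, each addressed to a single summand. It \emph{solves} a class of instances if it returns a minimizer with probability at least $2/3$ on each of them.
\end{definition}

The answer to $\mathcal O_i(w)$ can be computed with $n^{O(1)}$ value queries, regardless of the size of the numbers \cite{IFF01,Bac13}. Hence an algorithm that makes $T$ calls to these oracles is a $(T,Tn^{O(1)})$-algorithm. The same holds for oracles that return exchange capacities or greedy vectors, or that minimize over a minor of $f_i$. The definition also covers parallel algorithms, since one round of simultaneous calls can be merged into $r$ calls.

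\medskip\noindent{\bf Conventions.} We assume that $Q\ge n\ge 2$, and we write $\lambda:=\lceil\ln Q\rceil$. At the cost of one more query, the last query of a $(T,Q)$-algorithm is its output. An algorithm that is given inconsistent answers is stopped before it exceeds its budgets. When the instance is random, we may fix the coins of the algorithm by averaging. Instances may be padded with zero summands and with elements on which no summand depends. Bounds on function values refer to $|f_i(S)|$, and $C$ denotes a sufficiently large absolute constant.

\medskip\noindent{\bf Upper bounds.} We compare our results with the following two theorems.

\begin{theorem}[\cite{EN15}, as stated in \cite{ENV17}]\label{thm:acdm}
Given $\ell\le\ell_*$ and $y^0\in\mathcal P$, ACDM finds a solution to \eqref{prox} with expected error at most $\varepsilon$ using $O\big(r\ell^{-1/2}\ln(\dist(y^0,\mathcal E)/\varepsilon)\big)$ calls to the oracles $\mathcal O_i$.
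\end{theorem}

The error of $y$ is at least $\frac12\|Ay-s^*\|_2^2$. For an integer-valued $f$, each nonzero coordinate of $s^*$ has absolute value at least $1/n$. With $\varepsilon=1/(100n^2)$, the set $\{v\colon (Ay)(v)<-1/(2n)\}$ is therefore a minimizer with probability at least $2/3$. This takes $O(r\ell^{-1/2}\log n)$ calls if $r$ and the values are polynomial in $n$.

\begin{theorem}[\cite{Jia23}]\label{thm:jiang}
With unrestricted computation, any submodular function can be minimized using $O(n\log n)$ subgradients of its Lov\'asz extension.
\end{theorem}

A subgradient is obtained by adding one greedy vector for each summand. Thus $O(nr\log n)$ calls, each with at most $n$ queries, suffice for every instance.

\section{The hard instances}\label{sec:inst}

The construction has four parameters: an even integer $K\ge4$, an integer $d\ge1$, a positive multiple $a$ of $4$, and a tolerance $\theta>0$. Let $p:=Kd$ and $N:=Ka(2^d-1)$. We require that
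\begin{equation}\label{eq:param}
\theta a\in\mathbb Z\qquad\text{and}\qquad \theta N\le a/32 .
\end{equation}
A set $U$ of $2N$ elements is partitioned into \emph{bundles} $P_1,\dots,P_{2p}$, whose sizes $a_j:=|P_j|$ are
\[
a_j=a_{2p+1-j}=2^{\lfloor (j-1)/K\rfloor}a\qquad (1\le j\le p).
\]
So the size doubles every $K$ bundles as we move from either end to the middle. For $0\le j\le 2p$ and $x\in\R^U$, let
\[
R_j:=P_1\cup\dots\cup P_j,\qquad v_j:=\min\{|R_j|,\,2N-|R_j|\},\qquad X_j(x):=x(R_j)-|R_j|/2 .
\]
We write $R:=R_p$, so that $|R|=v_p=N$.

\medskip\noindent{\bf The two polytopes.} Let $c_1:=-a/4$ and $c_2:=0$. By \emph{constraint $(i,j)$} we mean the inequality
\[
|X_j(x)-c_i|\le\theta v_j .
\]
We define two subsets of $\{x\in[0,1]^U\colon x(U)=N\}$. The polytope $B_1$ is given by the constraints $(1,j)$ for all odd $j$, together with $(1,p)$. The polytope $B_2$ is given by the constraints $(2,j)$ for all even $j$. Since $p$ is even, both polytopes constrain $x(R)$, and these two constraints are incompatible by \eqref{eq:param}.

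These are polytopes of lattice path matroids \cite{BMN03}; we include the short verification.

\begin{lemma}\label{lem:matroid}
$B_1$ and $B_2$ are base polytopes of matroids.
\end{lemma}
\begin{proof}
The constant vector $1/2$ lies in $B_2$. Changing it to $1/4$ on $P_1$ and $3/4$ on $P_{2p}$ gives a point of $B_1$. The constraints are integer bounds on the members of a chain, so the system is totally unimodular and all vertices are $0/1$ vectors.

It remains to check the exchange axiom. Let $Y,Y'$ be feasible sets, let $u\in (Y\setminus Y')\cap P_k$, and put $D_j:=|Y\cap R_j|-|Y'\cap R_j|$. If $P_k$ meets $Y'\setminus Y$, we exchange within $P_k$. Otherwise $D_k>D_{k-1}$, so $D_k>0$ or $D_{k-1}<0$.

Suppose $D_k>0$. Since $D_{2p}=0$, there is a first $l>k$ such that $P_l$ contains some $u'\in Y'\setminus Y$, and $D_j>0$ for $k\le j<l$. Replacing $u$ by $u'$ lowers exactly these $D_j$ by one. Every count $|Y\cap R_j|$ that changes thus moves towards $|Y'\cap R_j|$, and feasibility is preserved. The case $D_{k-1}<0$ is symmetric.
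\end{proof}

The \emph{chain instance} has the two summands
\[
f_1(S):=\max_{x\in B_1}x(S),\qquad f_2(S):=\max_{x\in B_2}\,(-x(S)).
\]
In terms of the two rank functions, $f_1(S)=\mathrm{rk}_1(S)$ and $f_2(S)=\mathrm{rk}_2(U\setminus S)-N$. Both are submodular, with integer values at most $N$, and $B(f_1)=B_1$ and $B(f_2)=-B_2$.

\medskip\noindent{\bf The feasible variant.} Deleting constraint $(1,p)$ gives the \emph{feasible variant}, for which Lemma~\ref{lem:matroid} has the same proof. Consider the vector that is constant on bundles and has $X_j=-a/4$ for odd $j$ and $X_j=0$ for even $j$. It lies in both polytopes of the variant. Also, $B_2$ contains the vector equal to $1/2-\theta$ on $R$ and $1/2+\theta$ elsewhere. Hence the variant satisfies
\begin{equation}\label{eq:variant}
\min_S f(S)=0<\theta N\le f(R).
\end{equation}

\medskip\noindent{\bf Hiding the inner bundles.} For $0\le h<p$, let $H_h:=P_{h+1}\cup\dots\cup P_{2p-h}$. If $h\equiv i\pmod 2$, let $B_i^h\supseteq B_i$ be obtained by deleting all constraints $(i,j)$ with $h<j<2p-h$. This relaxation depends only on the bundles outside $H_h$, and it is the same for the feasible variant. By the choice of parity, it retains the constraints $(i,h)$ and $(i,2p-h)$.

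A vector $x$ is \emph{$h$-balanced} if its averages $x(P_j)/a_j$ over the bundles in $H_h$ differ pairwise by at most $\theta$. A set is $h$-balanced if its indicator vector is.

\begin{lemma}\label{lem:balanced}
Let $0\le h<p$ and $h\equiv i\pmod 2$. Every $h$-balanced point of $B_i^h$ lies in $B_i$. If $S$ is $h$-balanced, then $f_i(S)$ is unchanged when $B_i$ is replaced by $B_i^h$ in its definition.
\end{lemma}
\begin{proof}
Let $x\in B_i^h$ be $h$-balanced, and let $h<j<2p-h$. Obtain $\bar x$ from $x$ by replacing its entries in $H_h$ with their average. Then $X_j(\bar x)$ is a convex combination of $X_h(x)$ and $X_{2p-h}(x)$, so it is within $\theta v_h$ of $c_i$. On each bundle in $H_h$, the averages of $x$ and $\bar x$ differ by at most $\theta$. Since $x(H_h)=\bar x(H_h)$, we get
\[
|X_j(x)-X_j(\bar x)|\le\theta\min\{|H_h\cap R_j|,\,|H_h\setminus R_j|\}=\theta(v_j-v_h).
\]
Thus $x$ satisfies constraint $(i,j)$.

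For the second statement, note that $B_i^h$ is convex and invariant under permutations of $H_h$. Hence $\pm x(S)$ has a maximizer over $B_i^h$ that is constant on $H_h\cap S$ and on $H_h\setminus S$. The two constants differ by at most $1$, so this maximizer is $h$-balanced and lies in $B_i$.
\end{proof}

\section{Tight bounds in terms of the condition number}\label{sec:cond}

The main theorem rests on two lemmas. The first bounds $\ell_*$ in terms of $K$ alone, although the chain has length proportional to $Kd$.

\begin{lemma}\label{lem:cond}
In a chain instance, $R$ is the unique minimizer, $f(R)<0$, and $\ell_*\ge(30K)^{-2}$.
\end{lemma}

The second shows that an algorithm must pay for the full length of the chain. Given $K$ and $d$, set
\[
\theta:=\frac{1}{32K2^d},\qquad a:=\frac{16\lambda}{\theta^2}.
\]
Then \eqref{eq:param} holds and $2N\le 2^{15}\lambda K^38^d$. Let $\mathcal D(m,K,d)$ be the random instance with $2m$ summands that consists of $m$ chain instances on fixed disjoint sets. We call these the \emph{copies}, and we choose their bundles independently and uniformly at random. Let $R^*$ be the union of their sets $R$.

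\begin{lemma}\label{lem:hide}
Suppose that $\mathcal D(m,K,d)$ has at most $Q$ elements, and let $T<mKd$. A deterministic $(T,Q)$-algorithm queries $R^*$ with probability at most $1/10$. If $m=1$, then with probability at least $9/10$ it receives the same answers on the instance and on its feasible variant.
\end{lemma}

We first derive the theorem and its consequences.

\begin{theorem}\label{thm:main}
Let $r\ge2$, $0<\ell\le1/C$ and $n\ge Cr\ell^{-3/2}\ln Q$. Suppose that a $(T,Q)$-algorithm solves all instances with $n$ elements, $r$ summands, integer values at most $n$, and $\ell_*\ge\ell$. Then
\[
T=\Omega\Big(\frac{r}{\sqrt\ell}\,\ln\frac{n\,\ell^{3/2}}{r\ln Q}\Big).
\]
\end{theorem}
\begin{proof}
Let $m:=\lfloor r/2\rfloor$, and let $K$ be the largest even integer with $30K\le\ell^{-1/2}$. Let $d$ be the largest integer with $2^{15}m\lambda K^38^d\le n$. For large $C$, we have $K\ge4$, $d\ge1$, and $d=\Omega(\ln(n\ell^{3/2}/(r\ln Q)))$.

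Pad $\mathcal D(m,K,d)$ to $n$ elements and $r$ summands. Both sides of the inequality defining $\ell_*$ are sums over the copies, so Lemma~\ref{lem:cond} gives $\ell_*\ge\ell$. Apart from the padding, the only minimizer is $R^*$. Since the output is a query, Lemma~\ref{lem:hide} implies $T\ge mKd$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that each call makes $n^{O(1)}$ value queries, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] Fix $\delta>0$. If $r\ge2$, $\ell\le1/C$ and $r\ell^{-3/2}\le n^{1-\delta}$, then the optimal number of calls for the class in Theorem~\ref{thm:main} is $\Theta(r\ell^{-1/2}\log n)$, and ACDM attains it.
\item[(b)] If $r\ge2$ and $n/(r\log n)$ exceeds a large constant, then instances with integer values at most $n$ require $\Omega(r^{2/3}(n/\log n)^{1/3})$ calls.
\item[(c)] An algorithm that decides, with probability at least $2/3$ and polynomially many rank queries, whether two matroids have a common base must switch between the two oracles $\Omega((n/\log n)^{1/3})$ times.
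\end{enumerate}
\end{corollary}
\begin{proof}
All three lower bounds are $O(n)$, so we may assume $T\le n$, and then $\ln Q=O(\log n)$. Part (a) combines Theorems~\ref{thm:acdm} and~\ref{thm:main}. For (b), take $\ell=(Cr\ln Q/n)^{2/3}$.

For (c), take $\mathcal D(1,K,1)$ with the largest $K$ that fits in $n$ elements, and pad with loops. By the matroid intersection theorem \cite{Edm70}, a common base exists exactly when $\min f=0$. This holds for the feasible variant and fails for the chain instance. By Lemma~\ref{lem:hide}, telling them apart takes at least $K$ calls.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Let $\Delta:=a/4-2\theta N$ and $\gamma:=\Delta/N$. By \eqref{eq:param} and $N\ge4a$, we have $0<\gamma\le1/16$. Let $s$ be the vector equal to $-\gamma$ on $R$ and $\gamma$ on $U\setminus R$.

\begin{claim}\label{cl:repair}
Let $x_1\in B_1$, $x_2\in B_2$ and $b:=x_1-x_2-s$. There is an $x\in B_1$ such that $x-s\in B_2$ and $\|x-x_1\|_2\le(20K+1)\|b\|_2$.
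\end{claim}
\begin{proof}
We prescribe the sums $x(R_j)=z_j$ for $0\le j\le 2p$, where
\[
z_j:=\begin{cases}
x_1(R_j) & \text{if $j$ is odd},\\
(x_2+s)(R_j) & \text{if $j\ne p$ is even},\\
N/2-a/4+\theta N & \text{if } j=p .
\end{cases}
\]
We also require the entries of $x$ in $P_j$ to lie in an interval $I_j$, where $I_j:=[0,1-\gamma]$ for $j\le p$ and $I_j:=[\gamma,1]$ for $j>p$. Note that $z_0=0$, $z_{2p}=N$ and $z_p-s(R)=N/2-\theta N$. Hence any vector meeting these requirements satisfies $x\in B_1$ and $x-s\in B_2$.

The prescribed bundle sums $\sigma_j:=z_j-z_{j-1}$ are far from their extreme values. Indeed, $-\Delta\le s(R_j)\le0$, so every $z_j-|R_j|/2$ lies in $[-a/4-\theta N,\ \theta N]$. Therefore
\[
|\sigma_j-a_j/2|\le a/4+2\theta N\le 5a_j/16 ,
\]
and $\sigma_j/a_j$ lies in $I_j$, at distance at least $1/8$ from both endpoints.

Obtain $\tilde x$ from $x_1$ by moving each entry to the nearest point of its interval. Since $x_1-b-s=x_2\in[0,1]^U$, entry $v$ moves by at most $|b(v)|$. It remains to change the sum on $P_j$ by $\delta_j:=\sigma_j-\tilde x(P_j)$.

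Suppose $\delta_j<0$. For $v\in P_j$, let $w(v)\in[0,1]$ be the distance from $\tilde x(v)$ to the lower endpoint of $I_j$. Then $w(P_j)\ge a_j/8+|\delta_j|$. On $P_j$, set $x:=\tilde x-|\delta_j|\,w/w(P_j)$. The entries stay in $I_j$, and the squared length of the change is at most $\delta_j^2/w(P_j)\le8\delta_j^2/a_j$. If $\delta_j\ge0$, we move towards the upper endpoint in the same way. The resulting $x$ meets all the requirements, and
\begin{equation}\label{eq:lift}
\|x-\tilde x\|_2^2\le8\sum_j\delta_j^2/a_j .
\end{equation}

To bound this sum, observe that $|z_j-x_1(R_j)|\le|b(R_j)|$ for all $j$. For $j=p$, this holds because the constraints $(1,p)$ and $(2,p)$ give $x_1(R)\le z_p\le(x_2+s)(R)$. Consequently,
\[
|\delta_j|\le|b(R_j)|+|b(R_{j-1})|+\sum_{v\in P_j}|b(v)| .
\]
Let $u_l$ be the Euclidean norm of $b$ restricted to $P_l$. For $j\le p$, the Cauchy--Schwarz inequality and the growth of the bundles give
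\[
\frac{|\delta_j|}{\sqrt{a_j}}\ \le\ 2\sum_{l\le j}\sqrt{\frac{a_l}{a_j}}\;u_l\ \le\ 2\sum_{l\le j}2^{-\frac12\lfloor (j-l)/K\rfloor}\,u_l .
\]
Since $b(U)=0$, the mirror image of this bound, with a sum over $l\ge j$, holds for $j>p$. The last sum is a convolution with a kernel of total mass $(2+\sqrt2)K$. Applying Young's inequality to each half of the chain, we obtain
\[
\Big(\sum_j\delta_j^2/a_j\Big)^{1/2}\le2(2+\sqrt2)K\,\|b\|_2 .
\]
By \eqref{eq:lift}, $\|x-\tilde x\|_2\le20K\|b\|_2$. The claim follows because $\|\tilde x-x_1\|_2\le\|b\|_2$.
\end{proof}

The claim shows that $s\in B_1-B_2=B(f)$. Every $s'\in B(f)$ has $s'(U)=0$, and the constraints $(1,p)$ and $(2,p)$ give $s'(R)\le-\Delta$. Hence $\|s'\|_2^2\ge2\Delta^2/N=\|s\|_2^2$, and so $s^*=s$. It also follows that $f(R)=-\Delta$, while $f(S)\ge s(S)>-\Delta$ for all $S\ne R$.

Finally, let $y=(x_1,-x_2)\in\mathcal P$, so that $Ay-s^*=b$. For the point $x$ of the claim, we have $(x,s-x)\in\mathcal E$. Each of its two blocks is within $(20K+2)\|b\|_2$ of the corresponding block of $y$. Thus $\dist(y,\mathcal E)\le\sqrt2\,(20K+2)\|b\|_2\le30K\|b\|_2$.
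\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We run the algorithm against a simulator that looks at the bundles only as it needs them. Each copy starts \emph{open}, with a counter $h=0$. Suppose that a call begins on summand $i\in\{1,2\}$ of some copy.
\begin{itemize}
\item If this is one of the first $p-1$ calls to the copy, the simulator increases $h$ by at most one so that $h\equiv i\pmod2$. It exposes the bundles outside $H_h$, and answers all queries of the call using $B_i^h$ in place of $B_i$.
\item Otherwise the copy is \emph{closed}. The simulator exposes all its bundles and answers truthfully.
\end{itemize}
In an open copy we always have $h<p$.

All answers, and hence all queries and all decisions to expose a bundle, are determined by the bundles exposed so far. Conditioned on these, the remaining bundles of an open copy form a uniformly random partition of $H_h$ with the given sizes. This holds at every query of a call, however adaptive the call is.

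Fix a query set $S$, addressed to any summand, and an unexposed bundle $P_j$ of an open copy. Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives
\[
\Pr\left[\ \left|\frac{|S\cap P_j|}{a_j}-\frac{|S\cap H_h|}{|H_h|}\right|>\frac\theta2\ \right]\le2e^{-a\theta^2/2}\le2Q^{-8}.
\]
There are at most $Q$ queries and at most $Q$ bundles. So with probability at least $1-2Q^{-6}\ge9/10$, every query is $h$-balanced in every copy that is open at that time, for the current counter $h$ of that copy.

Assume that this event occurs. By Lemma~\ref{lem:balanced}, all simulated answers are correct, so the simulated run is the real run. Since $T<mp$, some copy stays open to the end. The set $R^*$ is never balanced in this copy, as it contains $P_p$ and avoids $P_{p+1}$. Hence $R^*$ is not queried.

If $m=1$, the only copy stays open. The polytopes of its feasible variant lie between $B_i$ and $B_i^h$, so the same answers are correct for the variant.
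\end{proof}

\section{Bounds in terms of the function values}\label{sec:values}

With larger values, we can force an algorithm to solve several instances one after another. A \emph{stage} is a random instance $(g_1,\dots,g_r)$ on a fixed nonempty set $W$, with integer values at most $|W|$, whose sum has a unique minimizer, of size $|W|/2$. It is \emph{$\tau$-hard} if every deterministic $(\tau,Q)$-algorithm queries this minimizer with probability at most $1/4$.

\begin{lemma}\label{lem:layers}
Suppose that there is a $\tau$-hard stage with $L|W|\le n$. If a $(T,Q)$-algorithm solves all instances with $n$ elements, $r$ summands and integer values at most $(10rn^3)^L$, then $T\ge\tau L/2$.
\end{lemma}

We apply the lemma before proving it.

\begin{theorem}\label{thm:values}
Let $r\ge2$ and $L\ge1$ be integers, and let $n\ge CL\ln Q$. If a $(T,Q)$-algorithm solves all instances with $n$ elements, $r$ summands and integer values at most $(10rn^3)^L$, then
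\[
T=\Omega\Big(rL+(rL)^{2/3}\big(n/\ln Q\big)^{1/3}\Big).
\]
\end{theorem}
\begin{proof}
Let $n':=\lfloor n/L\rfloor$ and $m:=\lfloor r/2\rfloor$. For large $C$, we have $n'\ge2^{26}\lambda$. It suffices to give a $\tau$-hard stage on at most $n'$ elements with $\tau=\Omega(r+r^{2/3}(n'/\lambda)^{1/3})$.

\smallskip\noindent{\bf Case I: $n'\ge2^{24}m\lambda$.} Let $K\ge4$ be the largest even integer with $2^{18}m\lambda K^3\le n'$. By Lemmas~\ref{lem:cond} and~\ref{lem:hide}, $\mathcal D(m,K,1)$ is an $(mK-1)$-hard stage, as required.

\smallskip\noindent{\bf Case II: $n'<2^{24}m\lambda$.} Here $r\ge8$ and $n'/\lambda=O(r)$, so $\tau=\lfloor r/8\rfloor$ is enough. Let $|W|=10\lambda$. Choose a set $Y\subseteq W$ of size $5\lambda$ and an index $i^*\in\{1,\dots,r\}$ uniformly at random. Let $g_{i^*}(S):=|S\setminus Y|-|S\cap Y|$, and let the other summands be zero. The unique minimizer is $Y$.

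Run a deterministic $(\tau,Q)$-algorithm with all answers equal to $0$. The probability that this run addresses $i^*$ or queries $Y$ is at most $1/8+Q2^{-5\lambda}\le1/4$. If it does neither, then it is the real run.
\end{proof}

For $Q=(nr)^{O(1)}$ and $L=\Theta(n/\ln Q)$, the theorem gives $\Omega(nr/\log(nr))$ calls. Together with Theorem~\ref{thm:jiang}, this shows that the complexity for unrestricted values is $\widetilde\Theta(nr)$.

The case $r=2$ also applies to parallel minimization with a value oracle for $f$, since one round can be simulated by two calls. For integer values at most $M$, where $n^5\le M\le2^n$, an algorithm with polynomially many queries needs $\Omega(n^{1/3}\log^{2/3}M/\log n)$ rounds. The bounds of \cite{CCK21} and \cite{CGJS22} are the values of this expression at the two ends of the range.

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
We use the layering of \cite{CGJS22}, with a quadratic term to restore submodularity. Take independent stages $(g_1^k,\dots,g_r^k)$ on disjoint sets $W_1,\dots,W_L$, with minimizers $Y_1,\dots,Y_L$. Let $F:=10rn^3$ and $f_i^{L+1}:=0$. For $k=L,\dots,1$ and $S\subseteq W_k\cup\dots\cup W_L$, define
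\begin{align*}
f_i^k(S):={}&4F^{L-k}\Big(rn^2\,g_i^k(S\cap W_k)-\big(|S\cap W_k|-|W|/2\big)\,|S|\Big)\\
&+\mathbf 1[S\cap W_k=Y_k]\cdot f_i^{k+1}(S\setminus W_k).
\end{align*}
The instance is $(f_1^1,\dots,f_r^1)$. These functions are integer-valued and vanish on $\emptyset$. Since $4rn^3+4n^2+1\le F$, induction gives $|f_i^k|\le F^{L-k+1}$.

We check submodularity by induction. For distinct $u,v\notin S$, consider the second difference
\[
f_i^k(S\cup\{u,v\})-f_i^k(S\cup\{u\})-f_i^k(S\cup\{v\})+f_i^k(S).
\]
If $u,v\notin W_k$, only the indicator term contributes, and its contribution is non-positive. Otherwise, the term with $g_i^k$ contributes at most $0$, the quadratic term at most $-4F^{L-k}$, and the indicator term at most $4F^{L-k}$. In both cases the second difference is non-positive.

Next we identify the minimizer. If $S\cap W_k\ne Y_k$, then $\sum_ig_i^k(S\cap W_k)$ exceeds its minimum by at least $1$, while $(|S\cap W_k|-|W|/2)|S|<n^2$. Hence $\sum_if_i^k(S)>\sum_if_i^k(Y_k)$. If $S\cap W_k=Y_k$, the quadratic term vanishes, and $\sum_i f_i^k(S)$ is a constant plus $\sum_i f_i^{k+1}(S\setminus W_k)$. By induction, the unique minimizer is $Y_1\cup\dots\cup Y_L$.

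Fix a deterministic algorithm that succeeds on this distribution with probability at least $2/3$. Let $t_0:=1$, and let $t_k$ be the position of its first query $S$ with $S\cap W_l=Y_l$ for all $l\le k$. Call stage $k$ \emph{fast} if $t_k$ exists and the queries in positions $t_{k-1},\dots,t_k$ belong to at most $\tau$ calls.

Condition on the stages $1,\dots,k-1$. They determine whether $t_{k-1}$ exists, and they determine the run until query $t_{k-1}$ is asked. From then until query $t_k$ is asked, each answer $f_i^1(S)$ can be computed from $g_i^k(S\cap W_k)$ by taking the indicator of stage $k$ to be zero. Simulating this for $\tau$ calls gives a deterministic $(\tau,Q)$-algorithm for stage $k$, which queries $Y_k$ whenever the stage is fast. So each stage is fast with probability at most $1/4$.

By Markov's inequality, fewer than $L/2$ stages are fast with probability at least $1/2$. Some run therefore has this property and also succeeds. In that run all $t_k$ exist, because the output is a query. For each stage that is not fast, at least $\tau$ calls begin in $(t_{k-1},t_k]$. These intervals are disjoint, so $T\ge\tau L/2$.
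\end{proof}

\section{A stronger bound for deterministic algorithms}\label{sec:det}

A call to $\mathcal O_i$ returns a single vector. An optimal point of $B_i^h$ is therefore the right answer as long as that one point ends up in $B_i$. Against a deterministic algorithm, we can choose the bundles after giving the answers, and balance these few points much better than random bundles would. We use the following rounding theorem, rescaled from $[-1,1]$ to $[0,1]$.

\begin{theorem}[\cite{BDGL19}]\label{thm:gs}
Let $(\phi_v)_{v\in G}$ be finitely many vectors of Euclidean norm at most $1$, and let $w\in[0,1]^G$. There is a random set $Z\subseteq G$ such that $D:=\sum_{v\in Z}\phi_v-\sum_{v\in G}w(v)\phi_v$ satisfies $\E\, e^{\langle u,D\rangle}\le e^{5\|u\|_2^2}$ for every vector $u$.
\end{theorem}

\begin{theorem}\label{thm:det}
Let $r\ge2$ and $n\ge Cr\ln n$. Suppose that a deterministic algorithm solves all instances with $n$ elements, $r$ summands and integer values at most $n$, using the oracles $\mathcal O_i$ and value oracles. Then it makes $\Omega(\sqrt{nr/\ln n})$ oracle calls in the worst case, where each value query counts as a call.
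\end{theorem}
\begin{proof}
Let $m:=\lfloor r/2\rfloor$ and $\beta:=\lceil40\ln n\rceil$. Let $p\ge4$ be the largest even integer with $64m\beta p^2\le n$. We use $m$ disjoint chain instances with $d=1$, $K=p$, $a=32\beta p$ and $\theta=\beta/a$. Then \eqref{eq:param} holds, each copy has $64\beta p^2$ elements, and constraint $(i,j)$ reads
\[
|X_j(x)-c_i|\le\beta\min\{j,2p-j\}.
\]
Suppose that the algorithm makes fewer than $mp/2$ calls. We give a randomized adversary that makes it fail with positive probability.

\smallskip\noindent{\bf Answering the calls.} In each copy, the adversary chooses the bundles in the order $P_1,P_{2p},P_2,P_{2p-1},\dots$, one per \emph{step}. After $2h$ steps, the unassigned set is $H_h$. After $2p-1$ steps, the unassigned set becomes the last bundle.

For each of the first $p/2-1$ calls to the copy, the adversary increases $h$ by one or two, so that $h\equiv i\pmod 2$ for the summand $i\in\{1,2\}$ being called. Thus $h<p$, and no value of $h$ is used twice. The call asks to optimize a quadratic or linear function over $B_i$. The adversary answers with an optimal point $x^h$ of $B_i^h$, and \emph{records} this point. When the copy receives a further call, or when the algorithm stops, the adversary performs all remaining steps. It answers later calls truthfully.

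\smallskip\noindent{\bf Choosing a bundle.} At step $t$, let $G$ be the unassigned set, and let $q:=|G|/a$. For $v\in G$, the vector $\phi_v$ has one coordinate equal to $1/\sqrt2$ and, for each recorded point $x^h$, a coordinate
\[
\frac{x^h(v)}{\sqrt{2(t-2h)\ln n}} .
\]
Recent points get larger weights because they have less room before they violate a constraint. The numbers $t-2h$ are distinct integers between $1$ and $2p$, and $1+\ln(2p)\le\ln n$. Hence $\|\phi_v\|_2\le1$.

Apply Theorem~\ref{thm:gs} with $w\equiv1/q$. Put $\zeta_t:=|Z|-a$ and $\xi_t^h:=x^h(Z)-x^h(G)/q$. Conditioned on the past, for every real $\alpha$,
\begin{equation}\label{eq:mgf}
\E\, e^{\alpha\zeta_t}\le e^{10\alpha^2},\qquad \E\, e^{\alpha\xi_t^h}\le e^{10\alpha^2(t-2h)\ln n}.
\end{equation}
The new bundle $P$ is obtained from $Z$ by adding or deleting $|\zeta_t|$ elements of $G$, so that $|P|=a$.

\smallskip\noindent{\bf The recorded points stay feasible.} Fix a point $x=x^h$ recorded for summand $i$, and write $X_j$ for $X_j(x)$. Consider a later step $t$ with $G=R_{l+q}\setminus R_l$. Let $e_t:=x(P)-x(G)/q$, so that $|e_t-\xi_t^h|\le|\zeta_t|$. Depending on the end at which $P$ is placed,
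\[
X_{l+1}=\Big(1-\frac1q\Big)X_l+\frac1qX_{l+q}+e_t
\qquad\text{or}\qquad
X_{l+q-1}=\frac1qX_l+\Big(1-\frac1q\Big)X_{l+q}-e_t .
\]
Let $h<j<2p-h$ and $k:=\min\{j,2p-j\}-h$. The set $R_j$ is fixed by step $2h+2k$ at the latest. By induction, $X_j$ is a convex combination of $X_h$ and $X_{2p-h}$, plus a sum $\sum_t\omega_te_t$ over steps $2h<t\le2h+2k$. The coefficients $\omega_t\in[-1,1]$ depend only on $h$, $j$ and $t$. Since $x\in B_i^h$,
\[
|X_j-c_i|\le\beta h+\Big|\sum_t\omega_t\xi_t^h\Big|+\sum_t|\zeta_t| .
\]
Applying \eqref{eq:mgf} step by step gives $\E\exp(\alpha\sum_t\omega_t\xi_t^h)\le\exp(40\alpha^2k^2\ln n)$. By the Chernoff bound, each of the events
\[
\Big|\sum_t\omega_t\xi_t^h\Big|>\frac{\beta k}{2}\qquad\text{and}\qquad|\zeta_t|>\frac\beta4
\]
has probability at most $2\exp(-\beta^2/(640\ln n))\le2n^{-5/2}$. Over all copies, there are at most $m(2p^2+2p)\le n$ such events. Fix an outcome in which none occurs. Then $|X_j-c_i|\le\beta(h+k)$ for all $h$ and $j$ as above, so every recorded point lies in its polytope $B_i$.

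All answers are thus correct for the final instance. Some copy received fewer than $p/2$ calls, and all of them were answered from the relaxations. The answers therefore remain correct if this copy is replaced by its feasible variant. By Lemma~\ref{lem:cond} and \eqref{eq:variant}, the two instances have no common minimizer, so the algorithm fails on one of them. We conclude that it needs at least $mp/2=\Omega(\sqrt{nr/\ln n})$ calls.
\end{proof}

\medskip\noindent{\bf Conclusions.} The number of level-0 calls is now determined up to a constant factor in the range of Corollary~\ref{cor:main}(a), and up to logarithmic factors for unrestricted values. We have not determined it as a function of $n$ and $r$ alone for polynomially bounded values. For $r=2$, our lower bounds are $\widetilde\Omega(n^{1/3})$ for randomized algorithms and $\widetilde\Omega(\sqrt n)$ for deterministic ones using the oracles $\mathcal O_i$, while the analysis of \cite{ENV17} gives $\widetilde O(n)$.

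\end{document}
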